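# How Much Preconditioning Can Be Learned From Gradient Noise? Nearly Tight Bounds in the Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy quadratic model of Zhang et al. (2019), preconditioning with a power of the Hessian raises the critical batch size, but the preconditioner is supplied for free. We determine how far the critical batch size can be raised when the Hessian is unknown. We assume additive Gaussian gradient noise with covariance equal to the Hessian, and let each step return the gradients of $m$ shards of one batch, all taken at the same point. For every upper envelope on the spectrum, we find the worst-case number of steps of the best randomized optimizer, up to logarithmic factors. For the envelope $1/i$ in dimension $d$, with $m\le d$, batch size $B$ and target risk $\varepsilon$, this number is $d/(\varepsilon B)+(d/m)^{1/3}$. In general, the usefulness of the noise is governed by a truncated sum of *squared* eigenvalues. The lower bound shows that, below this threshold, the noise can be simulated at polylogarithmic cost.

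## 1 Introduction

Data parallelism shortens training only up to a critical batch size, and that size depends on the optimizer. Zhang et al. (2019) explain this dependence with a noisy quadratic model (NQM). Its Hessian $H$ has eigenvalues $1/i$, and its gradient covariance also equals $H$. They represent methods such as Adam and K-FAC by a preconditioner $H^p$, and show that larger $p$ extends perfect scaling further.

Their analysis does not charge for $H^p$, which a real optimizer must learn during the run it is trying to shorten. The model does contain a source for it. Since the covariance equals the Hessian, differences between the gradients of different workers are samples from $\mathcal N(0,H)$, up to scale. Averaging over workers discards these samples. We ask what the best optimizer can do with them. Our contributions are as follows.

1. We give an optimizer that turns noise samples into an implicit preconditioner. Its step count depends on a squared effective dimension of the spectrum (Theorem 1).
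2. We prove that no randomized optimizer improves on it by more than logarithmic factors, in the worst case over Hessians below a given spectral envelope. This holds for every envelope, batch size and number of shards (Theorem 2), and is our main result.
3. For the envelope $1/i$ and $m\le d$ shards, the critical batch size of the best optimizer is $d^{2/3}m^{1/3}/\varepsilon$, up to logarithms. Matching $H^p$ with momentum takes about $d^{(3p-1)/2}$ shards when $p>1/3$.
4. The damped empirical covariance is a nearly optimal preconditioner for that envelope. For flatter envelopes, every matrix computed from the samples alone can have a polynomially worse condition number than our preconditioner (Proposition 3).

## 2 Related Work

Shallue et al. (2019) measured how training time depends on batch size, and Zhang et al. (2019) reproduced the main effects in the NQM. Morwani et al. (2026), Wang et al. (2026) and Dang et al. (2026) study batch size tradeoffs for particular optimizer families. A recent preprint (arXiv:2612.08755) bounds the rank that a fixed preconditioner needs within a class of momentum methods, even when $H$ is known. We place no restriction on the optimizer and limit only what it observes.

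With exact gradients, Liu et al. (2023) minimize a quadratic with eigenvalues $h_1\ge\dots\ge h_d$ in $\tilde O(\min_k\{k+\sqrt{h_k/h_d}\})$ queries. They prove nearly matching lower bounds for Schatten norm classes, building on Braverman et al. (2020). The exponent $1/3$ already appears in their work. Those lower bounds do not cover an optimizer that also receives samples from $\mathcal N(0,H)$, and Theorem 1 shows that such an optimizer can beat them. We know of no earlier tight bound for this combined access.

Sampled curvature is widely used for preconditioning (Zhang and Xiao, 2015; Rudi et al., 2017). The usual guarantees, like those for Nyström preconditioners (Frangella et al., 2023), involve the effective dimension $\sum_i h_i/(h_i+\lambda)$. Our upper bound combines three known tools: the range finder of Halko et al. (2011), the two-level preconditioner of Mandel (1993), and preconditioned inner solves as in Dereziński et al. (2025).

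In our lower bound, Lemma 4 is a variant of the Wishart argument of Braverman et al. The sample threshold is that of the spiked covariance transition (Baik et al., 2005). Trading a norm constraint for a Gaussian weight is a familiar device from the spherical model (Berlin and Kac, 1952). The new ingredient is the simulation in Lemma 5.

## 3 Analysis of the NQM with an Unknown Hessian

### 3.1 Problem Setup

Fix an envelope $h_1\ge\dots\ge h_d>0$, and write $\mu=h_d$ and $\kappa=h_1/h_d$. An *instance* is a loss
$$\mathcal L(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad \mu\le\lambda_i(H)\le 2h_i,\qquad \mathcal L(0)\le\Delta ,$$
with eigenvalues in decreasing order. The optimizer knows all parameters except $H$ and $\theta^*$.

In each step it chooses one point $\theta\in\mathbb R^d$ and receives $m$ independent *shard gradients*
$$g_j\sim\mathcal N\big(\nabla\mathcal L(\theta),\,(m/B)H\big),\qquad j=1,\dots,m .$$
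Their average is the usual gradient at batch size $B$. SGD, momentum and Adam use only this average, so for them $m=1$. Access to per-example gradients means $m=B$.

Fix a target $\varepsilon\le\Delta/100$. Let $T^*(B,m)$ be the least number of steps after which some randomized optimizer returns a point of loss at most $\varepsilon$, with probability at least $2/3$ on every instance. Memory and computation are unrestricted.

The answer is expressed through
$$d_2(\lambda)=\sum_{i=1}^d\min\{1,h_i/\lambda\}^2,\qquad 
\tau_m=\min\big\{T\in\{1,\dots,d\}:\ h_T\le\mu T^2\ \text{ or }\ d_2(\mu T^2)\le mT\big\}.$$
Momentum handles eigenvalues up to $\mu T^2$ in about $T$ steps. The first condition says that the larger ones are few enough to remove individually. The second says that the $mT$ noise samples suffice to remove them together.

Throughout, $c$ and $C$ denote positive absolute constants, and $|x|_H^2=x^\top Hx$.

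### 3.2 Gradient Noise Extends Perfect Scaling

**Theorem 1.** *For every envelope and all $1\le m\le B$,*
$$T^*(B,m)\le C\left(\frac d{\varepsilon B}+\tau_m\log(2d\kappa)\log\frac\Delta\varepsilon\right).$$

The proof is in Appendix B. The optimizer collects noise samples as the columns of a matrix $V$, and then alternates momentum steps with minimization along $\operatorname{range}(V)$.

To see where the squares come from, write $V=H^{1/2}G$ with $G$ standard Gaussian. In coordinates where the loss is isotropic, the subspace is $\operatorname{range}(HG)$. This is the subspace that a block of Hessian-vector products would give, and its quality depends on the Frobenius norm of the tail of $H$.

This optimizer obtains individual Hessian-vector products by querying distant points, which relies on the noise being additive. Section 4.2 gives a conventional optimizer for the envelope $1/i$.

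### 3.3 No Optimizer Extends It Much Further

**Theorem 2.** *For every envelope and all $1\le m\le B$,*
$$T^*(B,m)\ge c\left(\frac d{\varepsilon B}+\frac{\tau_m}{\log^5(2d)}\right).$$

The proof is in Appendix C. The first term is the standard statistical bound. For the second, we hide a small, hard linear system in a random subspace. The difficulty is that the samples depend on the hidden system, and may greatly outnumber its dimension.

We therefore draw the samples first and the subspace afterwards. Under a suitable prior, the conditional law of the subspace is a truncated Gaussian, and it is generated by a rapidly converging series in the hidden matrix. Each optimizer step can then be simulated with $O(\log^2 d)$ products with that matrix.

Together, the theorems show that for fixed $m$ the best optimizer has critical batch size $d/(\varepsilon\tau_m)$, up to logarithmic factors.

## 4 Consequences for Power-Law Spectra

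### 4.1 The Critical Batch Size Depends on the Number of Shards

Let $h_i=i^{-a}$ and $m\le d$. For $1\le T\le\sqrt\kappa$, direct summation gives $d_2(\mu T^2)\asymp dT^{-2/a}$ if $a>1/2$, and $d_2(\mu T^2)\asymp dT^{-4}$ if $a<1/2$. Up to constants depending on $a$, we obtain:

| Envelope | $\tau_m$ |
|---|---|
| $a=1$ (Zhang et al.) | $(d/m)^{1/3}$ |
| $a>1/2$ | $(d/m)^{a/(a+2)}$ |
| $0<a<1/2$ | $\min\{d^{a/(a+2)},\,(d/m)^{1/5}\}$ |

For $a=1$, momentum with a free preconditioner $H^p$ needs about $d^{(1-p)/2}$ steps at large batch sizes. An optimizer that sees only averaged gradients can thus match $p=1/3$ and no larger power. Matching $p=1/2$ takes about $d^{1/4}$ shards, and matching $p=1$ takes about $d$.

This lower bound persists if the spectrum must lie within a factor of two of $1/i$ on both sides. For even $d$, apply Theorem 2 to $(h_1,h_3,\dots)$ and append the known block $\operatorname{diag}(h_2,h_4,\dots)$.

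### 4.2 The Empirical Covariance Suffices for the Envelope $1/i$

Let $\hat H$ be the empirical covariance of $n$ samples from $\mathcal N(0,H)$.

**Proposition 3.**

*(a) Let $h_i=1/i$ and $m\le d$. For suitable $n$ and $\lambda$, accelerated SGD preconditioned by $\hat H+\lambda I$ reaches the target with probability at least $2/3$ in*
$$O\Big(\frac{d\log(2d)}{\varepsilon B}+\Big(\frac{d\log(2d)}m\Big)^{1/3}\log\frac\Delta\varepsilon\Big)$$
*steps, including those spent collecting samples.*

*(b) Fix any envelope with $d\ge20$, and any rule that computes a positive definite matrix $P$ from $n$ samples alone. On some instance, $P^{-1/2}HP^{-1/2}$ has condition number at least $\frac12\min\{\kappa,d/(10n)\}$ with probability at least $1/2$.*

The proof is in Appendix D. For comparison, when $a<1/2$ and $C\le n\le d$, the construction in Appendix B reaches condition number $O_a(\sqrt{d/n})$ from $n$ samples. It spends logarithmically many Hessian-vector products on each application.

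## 5 Conclusion

In the NQM, the identity between noise covariance and curvature determines how much preconditioning can be learned during training. We have found this amount for every spectral envelope, up to logarithmic factors. The number of shard gradients an optimizer sees can change its critical batch size polynomially.

Our bounds count steps rather than arithmetic, and assume additive Gaussian noise. The lower bound is a worst case over eigenbases, so it leaves room for methods that exploit known diagonal or Kronecker structure.

## A Standard Facts

**(F1)** (Koltchinskii and Lounici, 2017.) The empirical covariance of $n$ samples from $\mathcal N(0,\Sigma)$ satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\big).$$
In particular, a standard Gaussian $p\times q$ matrix has $\mathbb E\|G\|^2\le C(p+q)$, and $\mathbb E\|G^\top G/p-I\|\le C\sqrt{q/p}$ if $q\le p$.

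**(F2)** (Halko et al., 2011, Theorem 10.6.) Let $\Sigma\succ0$, let $G$ be standard Gaussian of size $d\times2j$ with $4\le2j\le d$, and let $\Pi$ project onto $\operatorname{range}(\Sigma G)$. Then
$$\mathbb E\|(I-\Pi)\Sigma\|\le3\lambda_{j+1}(\Sigma)+4\Big(\frac1j\sum_{i>j}\lambda_i(\Sigma)^2\Big)^{1/2}.$$

**(F3)** A standard Gaussian $K\times K$ matrix satisfies $\mathbb E\|G\|\le2\sqrt K$, and $\Pr(\sigma_{\min}(G)\le x/\sqrt K)\le x$ (Edelman, 1988).

**(F4)** (Fano's inequality.) Suppose two random variables have mutual information $\mathcal I$. An event of probability at most $p$ under the product of their marginals has probability at most $(\mathcal I+\ln2)/\ln(1/p)$ under their joint law.

## B Proof of Theorem 1

Write $\tau=\tau_m$ and $L=\mu\tau^2$. Until Step 4, we allow one exact product with $H$ per step.

**Step 1: collect gradients.** Query $\theta=0$ for $t=\lceil40d/(\varepsilon B)+C\tau\rceil$ steps, and let $-b$ be the average gradient. Then $\bar x=H^{-1}b$ satisfies $\mathbb E|\bar x-\theta^*|_H^2=d/(Bt)$. Hence $|\bar x-\theta^*|_H^2\le\varepsilon/2$ with probability at least $0.95$, and it suffices to find $\hat x$ with $|\hat x-\bar x|_H^2\le\varepsilon/2$.

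Rescaled orthonormal contrasts of the $mt$ shard gradients give $mt-1$ independent samples from $\mathcal N(0,H)$.

**Step 2: choose a subspace.** We construct a full-rank matrix $V$ with $O(m\tau)$ columns. With probability at least $0.95$, the projector $\Pi$ onto $\operatorname{range}(H^{1/2}V)$ will satisfy
$$\|(I-\Pi)H(I-\Pi)\|\le\lambda:=CL,\qquad \lambda\ge\mu. \tag{1}$$
There are two cases. In either, if $2j>d$ we take $V=I$.

*Case $d_2(L)\le m\tau$.* Put $j=m\tau+1$. Then $h_j\le L$ and $\sum_{i>j}h_i^2\le jL^2$. Let $V=H^{1/2}G$ consist of $2j$ samples. Now (F2) with $\Sigma=H$ and Markov's inequality give (1).

*Case $h_\tau\le L$.* Put $j=\tau+1$ and $q=\lceil\ln d\rceil$. Multiply $2j$ samples by $H^q$ to get $V$, using $2jq$ steps. For a unit vector $x\in\ker\Pi$, Jensen's inequality gives
$$(x^\top Hx)^{q+1}\le x^\top H^{q+1}x\le\|(I-\Pi)H^{q+1}\|.$$
By (F2), the right side is at most $C\sqrt d\,(2L)^{q+1}$ with probability at least $0.95$. Taking roots gives (1).

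**Step 3: precondition.** Form $\hat H$ from $Cm\tau$ fresh samples, and put $F=2V^\top\hat HV$. By (F1), with probability at least $0.95$,
$$F/4\preceq V^\top HV\preceq F. \tag{2}$$
Define the symmetric matrices
$$S=V\sum_{i<J}(I-F^{-1}V^\top HV)^iF^{-1}V^\top,\qquad P^{-1}=S+\lambda^{-1}(I-SH)(I-HS).$$
Applying $P^{-1}$ takes $O(J)$ products with $H$. By (2), the matrix $\Pi_J=H^{1/2}SH^{1/2}$ satisfies $(1-(3/4)^J)\Pi\preceq\Pi_J\preceq\Pi$. Moreover,
$$H^{1/2}P^{-1}H^{1/2}=\Pi_J+\lambda^{-1}(I-\Pi_J)H(I-\Pi_J).$$
With $\Pi$ in place of $\Pi_J$, this matrix has spectrum in $[\mu/\lambda,1]$, by (1). The replacement changes it by at most $(3/4)^J(1+2\|H\|/\lambda)$ in norm. So for some $J=O(\log(2d\kappa))$, its spectrum lies in $[\mu/(2\lambda),3/2]$.

The condition number is therefore $O(\tau^2)$. Preconditioned Chebyshev iteration reaches $|\hat x-\bar x|_H^2\le\varepsilon/4$ in $O(\tau\log(\Delta/\varepsilon))$ iterations.

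**Step 4: obtain products from gradients.** Querying $sv$ and dividing the averaged gradient by $s$ gives $Hv+(\text{noise}-H\theta^*)/s$. The number of products is fixed in advance, and the set of instances is compact.

Discard an event of probability $0.01$, so that all underlying standard Gaussian vectors are bounded and $\sigma_{\min}(G)$ is bounded below. Together with (2), this leaves a compact set on which $F$ is invertible. Near that set, the output is uniformly continuous in the errors of the products. Hence one finite $s$ gives $|\hat x-\bar x|_H^2\le\varepsilon/2$ on all instances. The total failure probability is at most $0.16$. ∎

## C Proof of Theorem 2

We prove the two terms separately.

### C.1 The Statistical Term

Take $H=\mu I$, and draw $\theta^*$ uniformly from the ball on which $\mathcal L(0)\le100\varepsilon$. A fixed output succeeds with probability at most $10^{-d}$. Whatever the query, one step has KL divergence at most $100\varepsilon B$ from the same step with $\theta^*=0$. So (F4) gives
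$$\tfrac23d\ln10\le100\varepsilon BT^*+\ln2 .$$
Thus $T^*\ge d/(120\varepsilon B)$, and in particular $T^*\ge1$.

### C.2 A Hard Linear System

**Lemma 4.** *Let $G$ be a standard Gaussian $K\times K$ matrix with $K\ge16$, and let $y^*=(G^\top G)^{-1}e_1$. Suppose $\hat y$ is computed from at most $K/2-1$ adaptive products with $G$ or $G^\top$. Then for all $\delta>0$,*
$$\Pr\big(|G(\hat y-y^*)|^2\le\delta\big)\le e^8K\delta .$$

*Proof.* Fix the algorithm's randomness, and let it also query $G\hat y$. After each product $Gv$, reveal $G^\top Gv$ for free. The algorithm then knows $G$ on a subspace $\mathcal V$ and $G^\top$ on a subspace $\mathcal U$, with $G\mathcal V\subseteq\mathcal U$. Each query raises $\dim\mathcal U$ by at most one, so $\nu=K-\dim\mathcal U\ge K/2$. By rotation invariance and induction, the block of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian given the history.

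Write $\Pi_{\mathcal S}$ for the projector onto a subspace $\mathcal S$, and consider the affine set
$$\mathcal W=\{\Pi_{\mathcal V^\perp}w:\ Gw\perp\mathcal U,\ w_1=1\},$$
which is determined by the history. The update below shows that it stays nonempty. Since $G$ is invertible and $G\mathcal V\subseteq\mathcal U$, the map $\Pi_{\mathcal V^\perp}$ is injective on $\{w:Gw\perp\mathcal U\}$. So the direction space of $\mathcal W$ has dimension at least $\nu-1$. Let $\bar w$ be the shortest element of $\mathcal W$. Initially $|\bar w|=1$.

Consider a query $Gv$, where we may assume that $v\perp\mathcal V$ is a unit vector. Write $\Pi_{\mathcal U^\perp}Gv=\chi u$ with $|u|=1$, so that $\chi^2$ is chi-squared with $\nu$ degrees of freedom. Then $G^\top u=\chi v+g$, where $g$ is an independent standard Gaussian vector orthogonal to $\mathcal V$ and $v$. The new constraint is $\langle\chi v+g,w\rangle=0$. A query $G^\top u$ with a unit vector $u\perp\mathcal U$ gives the same constraint with $v=0$.

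Choose a $(\nu-2)$-dimensional space of directions of $\mathcal W$ orthogonal to $v$, and let $g'$ be the projection of $g$ onto it. Put $w_0=\bar w-\langle v,\bar w\rangle v$, which is orthogonal to this space. The updated set $\mathcal W$ contains
$$w_0-\big(\chi\langle v,\bar w\rangle+\langle g,w_0\rangle\big)\,g'/|g'|^2 .$$
The variables $\chi$, $\langle g,w_0\rangle$ and $g'$ are independent, and $\mathbb E|g'|^{-2}=1/(\nu-4)$. The expected squared norm of this element is therefore
$$|w_0|^2+\frac{\nu\langle v,\bar w\rangle^2+|w_0|^2}{\nu-4}\le\frac\nu{\nu-4}|\bar w|^2\le\Big(1+\frac{16}K\Big)|\bar w|^2 .$$
So $\mathbb E|\bar w|^2\le e^8$ at the end.

Let $w$ be the vector corresponding to the final $\bar w$. Then $Gw=\Pi_{\mathcal U^\perp}G\bar w$, so $\mathbb E|Gw|^2\le e^8K$. Since $G\hat y\in\mathcal U$, we also have $\langle G(y^*-\hat y),Gw\rangle=w_1=1$. The event in the lemma thus forces $|Gw|^2\ge1/\delta$, and Markov's inequality finishes the proof. ∎

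### C.3 Hiding the System from the Samples

Let $\rho\ge1$. Let $X$ be an invertible $K\times K$ matrix with $A=X^\top X\preceq(\rho/2)I$, and put $M=A-I$, so that $\|M\|\le\rho$. For $Y\in\mathbb R^{D\times K}$, write $\Gamma=Y^\top Y$ and $E=\Gamma-I$. On the compact set $\mathcal G=\{Y:\|E\|\le1/(8\rho)\}$, define
$$W=I-Y(I-A^{-1})Y^\top,\qquad R=Y\Gamma^{-1}.$$
Then $R^\top WR=A^{-1}+\Gamma^{-1}-I$ and $\|\Gamma^{-1}-I\|\le1/(7\rho)$. Hence
$$\|A^{1/2}R^\top WRA^{1/2}-I\|\le1/14. \tag{3}$$
The matrix $W$ is the identity on $\operatorname{range}(Y)^\perp$. In the orthonormal basis $Y\Gamma^{-1/2}$ of $\operatorname{range}(Y)$, it equals $\Gamma^{1/2}R^\top WR\,\Gamma^{1/2}$. So $H_Y:=W^{-1}$ has $D-K$ eigenvalues equal to $1$, and $K$ eigenvalues in $[\lambda_{\min}(A)/2,\rho]$. The Woodbury identity gives
$$H_Y=I+YM(I-EM)^{-1}Y^\top,\qquad\|EM\|\le1/8. \tag{4}$$

For $Z\in\mathbb R^{D\times n}$, put $\Omega=Z^\top Z/D-I$. On the set $\mathcal Z=\{Z:\|\Omega\|\le1/(2\rho)\}$, put $Q=Z(Z^\top Z)^{-1/2}$. Finally, write $(1-x)^{-1/2}=\sum_j\gamma_jx^j$.

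**Lemma 5.** *There is a constant $c_0\in(0,1/64]$ such that, whenever $1\le K,n\le c_0D/\rho^2$, some prior on $\mathcal G$ has the following property. Draw $Y$ from the prior, and draw $Z$ with $n$ independent $\mathcal N(0,H_Y)$ columns. Then $(Y,Z)$ is within total variation $0.03$ of a pair generated as follows.*

1. *Draw $Z\in\mathcal Z$ from a law that depends on $X$ only through a string of $O(\log^2D)$ bits, called the advice.*
2. *With independent standard Gaussian $\Xi\in\mathbb R^{D\times K}$ and $\Xi'\in\mathbb R^{n\times K}$, set*
$$Y=D^{-1/2}\Big[(I-QQ^\top)\Xi+Q\sum_{j\ge0}\gamma_j\Omega^j\,\Xi'XM^j\Big]. \tag{5}$$

*Proof.* Take the prior density proportional to $\mathbf 1_{\mathcal G}(Y)\,e^{-D\|Y\|_F^2/2}(\det W)^{-n/2}$. Its determinant cancels the one in the likelihood. The joint density is thus proportional to $\mathbf 1_{\mathcal G}(Y)f(Y,Z)$, where
$$f(Y,Z)=\exp\Big(-\tfrac D2\|Y\|_F^2-\tfrac12\|Z\|_F^2+\tfrac12\operatorname{tr}\big[Y^\top ZZ^\top Y(I-A^{-1})\big]\Big).$$

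*The conditional law.* Fix $Z\in\mathcal Z$, so that $ZZ^\top=DQ(I+\Omega)Q^\top$. As a function of $Y$, $f$ factors over $(I-QQ^\top)Y$ and $Q^\top Y$. The first part is isotropic Gaussian with variance $1/D$. Express the second part in eigenbases of $\Omega$ and $A$, with eigenvalues $\omega_i$ and $a_k$. Its entries are independent Gaussians with precisions
$$D\big[1-(1+\omega_i)(1-1/a_k)\big]=D\,\frac{1-\omega_i(a_k-1)}{a_k}.$$
These are positive because $|\omega_i(a_k-1)|\le1/2$.

In the same bases, $\Xi'X$ has independent entries of variance $a_k$, and the series in (5) multiplies them by $(1-\omega_i(a_k-1))^{-1/2}$. So (5) has density proportional to $f(\cdot,Z)$. Integrating out $Y$ gives, up to a factor independent of $Z$,
$$\pi(Z)\propto e^{-\|Z\|_F^2/2}\prod_{i,k}\big(1-\omega_i(a_k-1)\big)^{-1/2}
=\exp\Big(-\tfrac12\|Z\|_F^2+\sum_{j\ge1}\frac{\operatorname{tr}\Omega^j\,\operatorname{tr}M^j}{2j}\Big). \tag{6}$$
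Drawing $Z$ from $\pi$ on $\mathcal Z$ and then applying (5) therefore gives joint density proportional to $\mathbf 1_{\mathcal Z}(Z)f(Y,Z)$.

*Comparing the two laws.* Both laws agree after conditioning on $\mathcal G\times\mathcal Z$, so it suffices to show that each gives this set high probability.

Under the first law, $Z^\top Z=G^\top G+G^\top(H_Y-I)G$ with $G$ standard Gaussian and independent of $Y$. The matrix $H_Y-I$ has rank at most $K$ and norm at most $\rho$. By (F1),
$$\mathbb E\|\Omega\|\le C\big(\sqrt{n/D}+\rho(n+K)/D\big)\le C\sqrt{c_0}/\rho .$$
Under the second law, the series in (5) has norm at most $\sqrt\rho\,\|\Xi'\|$. Hence
$$\|E\|\le\|\Xi^\top\Xi/D-I\|+\big(\|Q^\top\Xi\|^2+\rho\|\Xi'\|^2\big)/D,$$
and (F1) gives $\mathbb E\|E\|\le C\sqrt{c_0}/\rho$. For small $c_0$, Markov's inequality shows that each law gives $\mathcal G\times\mathcal Z$ probability at least $0.99$. Their distance is at most $0.02$.

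*The advice.* We have $|\rho^{-j}\operatorname{tr}M^j|\le K$, and $|\rho^j\operatorname{tr}\Omega^j|\le n2^{-j}$ on $\mathcal Z$. Keep the first $\lceil\log_2(1000nK)\rceil$ terms of the sum in (6), and round each $\rho^{-j}\operatorname{tr}M^j$ to a multiple of $1/(1000n)$. This changes the exponent by at most $0.001$, and the law by at most $0.01$. The rounded values take $O(\log^2D)$ bits. ∎

### C.4 The Reduction

**Parameters.** Put $T=\tau_m-1$ and $K=\lfloor c_0T\rfloor$. We may assume $K\ge16$, since otherwise $T^*\ge1$ suffices. With $L=\mu T^2$, the definition of $\tau_m$ gives $h_T>L$ and $d_2(L)>mT$.

Let $D$ be an index maximizing $i\min\{1,h_i/L\}^2$. Put $\ell=\min\{h_D,L\}$ and $\rho=L/\ell\in[1,T^2]$, so that the maximum equals $D/\rho^2$. Taking $i=T$, and then summing over $i$, gives
$$D/\rho^2\ge T,\qquad D/\rho^2\ge\frac{d_2(L)}{1+\ln d}\ge\frac{mT}{1+\ln d}.$$
Suppose that some optimizer succeeds in $t\le cT/\log^5(2d)$ steps. For small $c$, both $K$ and $n=mt$ satisfy the hypothesis of Lemma 5. We use this optimizer to solve linear systems in any $A=X^\top X$ with
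$$(2\rho/T^2)I\preceq A\preceq(\rho/2)I, \tag{7}$$
given the advice and products with $X$ and $X^\top$.

**Claim.** *Suppose $y^*=A^{-1}v$ satisfies $|y^*|_A\le1$. Using $O(t\log^2d)$ products, we can find $\hat y$ with $|\hat y-y^*|_A\le1/2$, with probability at least $1/2$.*

To prove the claim, we start from a valid instance and modify the experiment until it can be simulated.

*A valid instance.* Draw $Y$ from the prior of Lemma 5, and set
$$H'=H_Y+\eta N,\qquad b'=Rv+\eta\xi .$$
Here $\xi$ is standard Gaussian, $N$ is symmetric with independent standard Gaussian entries on and above the diagonal, and $\eta=d^{-C}$ for a large constant $C$. This perturbation will absorb truncation errors. The norms of $v$, $R$, $H_Y$ and $H_Y^{-1}$ are at most $d^{O(1)}$. With probability at least $0.99$, so are those of $N$ and $\xi$. We count the remaining event as a failure.

Consider the Hessian $\frac32\ell H'\oplus\mu I_{d-D}$. For large $C$, the perturbation contributes at most $\mu/2$ in norm. The first block then has spectrum in $[\mu,2L]$, with at most $K$ eigenvalues above $2\ell$. Since $h_K>L$ and $h_D\ge\ell$, this Hessian obeys the envelope.

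Put $x^*=WRv$. By (3), $|x^*|_{H_Y}^2\le15/14$, so the perturbed solution satisfies $|H'^{-1}b'|_{H'}^2\le2$. Take $\theta^*$ to be $(H'^{-1}b',0)$ times the known factor $\sqrt{2\Delta/(3\ell)}$. Then $\mathcal L(0)\le\Delta$.

Run the optimizer, with the noise in the first block supplied by the rescaled columns of a matrix $Z$, drawn independently from $\mathcal N(0,H')$. Let $\hat x$ be the first block of its output, divided by the same factor. On success, $|\hat x-H'^{-1}b'|_{H'}^2\le2\varepsilon/\Delta\le1/50$, and hence
$$|\hat x-x^*|_{H_Y}\le0.15. \tag{8}$$
By (3), this implies
$$|R^\top\hat x-y^*|_A\le|R^\top(\hat x-x^*)|_A+|(R^\top WR-A^{-1})v|_A\le0.15\sqrt{15/14}+1/14<1/4 .$$

*Three modifications.* Each changes the law of $(Y,Z,H',b')$ only slightly.

1. Draw the columns of $Z$ from $\mathcal N(0,H_Y)$. By the Gaussian KL formula, this costs $d^{O(1)}\eta\le0.01$ in total variation.
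2. Generate $(Y,Z)$ from the advice and (5). This costs $0.03$ by Lemma 5. We count $Y\notin\mathcal G$ or $\|\Xi'\|>100d$ as a failure, which costs at most another $0.02$.
3. Truncate the series in (5) after $J$ terms to get $\tilde Y$. Substitute $\tilde Y$ into (4) and into $R=Y(I+E)^{-1}$, and truncate both Neumann series after $J$ terms. This gives a symmetric matrix $\tilde H$ and a matrix $\tilde R$, with errors at most $d^{O(1)}2^{-J}$. Use them in place of $H_Y$ and $R$. Given $Z$, $\Xi$ and $\Xi'$, this only shifts the mean of the Gaussian pair $(H',b')$. It costs $d^{O(1)}2^{-J}/\eta\le0.01$ for some $J=O(\log d)$.

In the final experiment, (8) still holds with probability at least $1/2$. On that event $|\hat x|\le d^{O(1)}$, so $\hat y=\tilde R^\top\hat x$ satisfies $|\hat y-y^*|_A\le1/2$.

*Cost.* Drawing $Z,\Xi,\Xi',N,\xi$ requires no products with $X$. By Horner's rule, a product with $\tilde Y$ or $\tilde Y^\top$ takes $O(J)$ products with $X$ or $X^\top$. A product with $\tilde H$, $\tilde R$ or $\tilde R^\top$ therefore takes $O(J^2)$. All $m$ shard gradients of a step share one product with $H'$. This proves the claim.

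**Amplification.** Now solve $Ay=e_1$, starting from $y=0$. By (7), the initial error in the $A$-norm is at most $d$. Given an iterate $y$ with error at most $r$, apply the claim $O(\log d)$ times independently to $v=(e_1-Ay)/r$. Among the candidates $y'=y+r\hat y$, keep the one minimizing $\frac12|Xy'|^2-y'_1$, which is the one with the smallest error. This halves the error bound, except with probability $d^{-C}$.

The same advice serves all rounds. So for any constant $C_1$, after $O(\log^2d)$ rounds the squared error is at most $e^{-C_1\log^2d}$, with probability at least $1/2$. The total number of products is $O(t\log^5d)$.

**Contradiction.** Take $X=\sqrt{\rho/(128K)}\,G$, with $G$ as in Lemma 4. By (F3), with probability at least $1/2$ we have $\|G\|\le8\sqrt K$ and $\sigma_{\min}(G)\ge1/(4\sqrt K)$. Since $K\le T/64$, these imply (7).

Guess the advice uniformly at random and run the solver. The guess is correct with probability at least $e^{-C_2\log^2d}$, where $C_2$ does not depend on $C_1$. Rescaling from $X$ to $G$ multiplies the squared error by $\rho/(128K)\le d$. The solver thus achieves the event of Lemma 4 with $\delta=de^{-C_1\log^2d}$, with probability at least $\frac14e^{-C_2\log^2d}$.

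Choose $C_1$ so that this probability exceeds $e^8K\delta$. Then choose $c$ so that the solver uses at most $K/2-1$ products. This contradicts Lemma 4. ∎

## D Proof of Proposition 3

**(a)** Here $\mu=1/d$ and $\operatorname{tr}H\le2(1+\ln d)$. Collect $n$ samples as in Appendix B, which takes $\lceil(n+1)/m\rceil$ steps, and put $\lambda=C\log(2d)/n$. Apply (F1) to $\Sigma=H(H+\lambda I)^{-1}$. With probability at least $0.9$, the matrix $\hat H+\lambda I$ is within a factor of two of $H+\lambda I$.

The preconditioned loss is then $2$-smooth and $\mu'$-strongly convex, with $\mu'=\mu/(2(\mu+\lambda))$. Its gradient noise has total variance $\sigma^2\le2\operatorname{tr}H/((\mu+\lambda)B)$. On such a loss, the multistage method of Ghadimi and Lan (2013) reaches expected loss $\varepsilon/10$ in
$$O\Big(\frac{\log(\Delta/\varepsilon)}{\sqrt{\mu'}}+\frac{\sigma^2}{\mu'\varepsilon}\Big)$$
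steps. Take $n=\lceil m^{2/3}(d\log(2d))^{1/3}\rceil$ and apply Markov's inequality.

**(b)** Let $s=\min\{\kappa,d/(10n)\}$ and $H=\mu(I+suu^\top)$, with $u$ uniform on the sphere. The samples carry mutual information at most $ns/2\le d/20$ about $u$. For a fixed unit vector $v$, we have $\Pr(\langle u,v\rangle^2\ge1/2)\le2e^{-d/4}$. By (F4), the bottom eigenvector $v$ of $P^{-1}$ therefore satisfies $\langle u,v\rangle^2<1/2$ with probability at least $1/2$.

Let $\alpha$ be the second smallest eigenvalue of $P^{-1}$. On this event, the largest eigenvalue of $P^{-1/2}HP^{-1/2}$ is at least $\mu s\,u^\top P^{-1}u\ge\mu s\alpha/2$. By interlacing, its smallest eigenvalue is at most $\mu\alpha$. So the condition number is at least $s/2$. Since the probability bound holds on average over $u$, it holds for some $u$. ∎
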